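# Terminating Max-Consensus in Directed Graphs with Reliable and Unreliable Links: An Inverse-Ackermann Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly the nodes of a known, synchronous, strongly connected digraph can compute the maximum of their states and terminate, when some links are error-free and the others drop packets independently. Termination need not be simultaneous. Zero error is achievable exactly when the digraph can be contracted to a point along cycles with at most one lossy link. Every other network has a finite combinatorial rank $r$. Its optimal expected termination time at error probability $\varepsilon\to0$ is, up to network-dependent constants, level $r$ of the inverse Ackermann hierarchy: $\log^*(1/\varepsilon)$ for $r=1$, $\log^{**}(1/\varepsilon)$ for $r=2$, and so on. Every level occurs. In particular, expected time $O(\log^*(1/\varepsilon))$ is achievable with no feedback channels at all.

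## I. Introduction

A distributed computation keeps consuming energy until its nodes switch off. In max-consensus, where every node must learn the largest initial state, the computation itself tolerates packet drops well, since nodes can simply repeat the largest value they have seen. The difficulty lies in stopping, because a node that stops may leave a neighbor waiting for a packet that will never be resent.

### A. Related Work

Max-consensus converges in finite time over reliable digraphs [2], and its convergence time under random communication is studied in [3], [4]. Our starting point is the DMaC algorithm of Rikos, Hu, Charalambous and Johansson [1]. It terminates with the exact maximum despite packet drops, provided that every link has an error-free one-bit feedback channel. Unreliable feedback is left there as an open direction.

When all links are lossy, the two generals argument excludes error-free simultaneous action [5], [6]. Koo and Toueg [7] showed that even non-simultaneous termination cannot be guaranteed. One can instead let nodes fall silent while they keep listening [8], or assume that silence is distinguishable from an erasure [9]. Expected costs of message delivery are analyzed in [10]. Error probabilities of agreement within a fixed number of rounds are analyzed in [11], [12]. The role of links with guaranteed delivery times is studied in [13] for simultaneous action and in [14] for consensus with faulty nodes.

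### B. Motivation

The results of [1] and [7] concern opposite extremes: reliable feedback everywhere, and no reliable link anywhere. They leave two questions. Which links must be reliable for error-free termination? If those links are unavailable, how much time does a small error probability cost? To our knowledge, neither question has been answered for general networks.

### C. Main Contributions

For synchronous, strongly connected networks with independent packet drops, we obtain the following.

- We characterize the networks that admit error-free termination, by a condition that can be tested in polynomial time (Theorem 1(i)).
- For every other network, we determine the optimal expected termination time as $\varepsilon\to0$, up to network-dependent constants (Theorem 1(ii)). The algorithms are deterministic and use knowledge of the network. The lower bound allows shared randomness and unlimited messages. Infinitely many different growth rates occur (Theorem 1(iii)).
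- We give an algorithm with expected time $O(\log^*(1/\varepsilon))$ that uses no feedback and no node identifiers. It needs only upper bounds on the diameter, the number of links and the drop probability (Theorem 2).

We build on two classical tools: the level counters of synchronizers and coordinated attack [11], [15], and the deletion of the last delivered packet [5]–[7].

**Paper Organization.** Section II states the model. Section III defines the rank and presents the basic algorithm. Section IV states and proves the classification. Section V applies it to networks with acknowledgments, and Section VI concludes.

## II. Preliminaries

**Notation.** The $c$-fold iterate of $f$ is $f^{(c)}$. For integers $y\ge0$, let
$$A_0(y)=2^y,\qquad A_{k+1}(y)=A_k^{(y)}(1),\qquad \lambda_k(x)=\min\{y\ge 0: A_k(y)\ge x\}.$$
Thus $\lambda_1=\log^*$ and $\lambda_2=\log^{**}$. Each $A_k$ is strictly increasing, and $A_{k+1}\ge A_k$. For $k\ge1$,
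$$A_k(y+1)=A_{k-1}(A_k(y))\ge 2^{A_k(y)}.\tag{1}$$
Unless stated otherwise, constants may depend on the network, including its drop probabilities, but not on $\varepsilon$.

**Communication Network.** The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m$ links. Parallel links are allowed. A set of nodes is *strongly connected* if the subgraph it induces is. Nodes operate synchronously from time $0$, and step $t$ takes place between times $t-1$ and $t$.

### A. Packet Dropping Links and Feedback Channels

In each step, link $e$ drops its packet with probability $q_e\in[0,1)$ and otherwise *succeeds*, independently across links and steps. The link is *reliable* if $q_e=0$ and *lossy* otherwise. A receiver cannot distinguish a drop from the absence of a transmission.

A *data link* carries one state value and a header whose length does not depend on $\varepsilon$. Every other link carries one bit per step. Feedback channels, reliable or not, are links of the second kind and belong to $\mathcal E$.

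### B. Problem Formulation

Node $v_j$ has an initial state $x_j[0]\in\mathbb R$. A node *terminates* by producing an output, after which it neither sends nor receives. At each time, a node performs its updates before it decides whether to terminate. Let $\tau$ be the time at which the last node terminates.

An algorithm is *$\varepsilon$-correct* if, for all initial states, with probability at least $1-\varepsilon$ every node terminates with output $\max_j x_j[0]$. Algorithms may depend on the network and on $\varepsilon$, and may use shared coins independent of the drops. We study
$$T(\varepsilon)=\inf_{\varepsilon\text{-correct algorithms}}\ \sup_{x[0]}\ \mathrm E[\tau].$$

## III. Main Results

**Assumption 1.** The data links form a strongly connected digraph on $\mathcal V$.

### A. The Rank of a Network

Let $\Pi$ be a partition of $U\subseteq\mathcal V$ into *blocks*. The *quotient* $U/\Pi$ has the blocks as vertices and keeps all links between different blocks. Block $B$ *dominates* $B'$ if $B'=B$ or the quotient has a directed path of reliable links from $B$ to $B'$. The partition is *rooted* if one block dominates all blocks.

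**Definition 1.** A set $U$ is *contractible* if its partition into singletons can be turned into $\{U\}$ by repeating the following operation: choose a directed cycle of the current quotient with at most one lossy link, and merge its blocks.

**Definition 2.** Let $\mathcal F_1$ be the family of strongly connected sets. A *$k$-merge* replaces two or more blocks by their union, provided that

- the union belongs to $\mathcal F_k$, and
- some block dominates all of them. This block need not be one of those merged.

Let $\mathcal F_{k+1}$ consist of the sets $U$ whose partition into singletons can be turned into $\{U\}$ by $k$-merges. The *rank* of the network is $r=\sup\{k:\mathcal V\in\mathcal F_k\}$.

Singletons belong to every $\mathcal F_k$. Considering the last merge shows that $\mathcal F_{k+1}\subseteq\mathcal F_k$. A $k$-merge inside $U$ remains a $k$-merge inside any superset of $U$, however the additional nodes are partitioned.

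**Lemma 1.**

(a) A strongly connected set that has a rooted partition with blocks in $\mathcal F_k$ belongs to $\mathcal F_k$.

(b) If $\mathcal V$ is contractible, then $r=\infty$. Otherwise $r\le n-1$.

(c) Contractibility can be tested in polynomial time.

*Proof.* (a) The case $k=1$ is immediate. If the blocks lie in $\mathcal F_{k+1}$, the set lies in $\mathcal F_k$ by induction. Assemble each block by $k$-merges. Merging all the blocks is then one more $k$-merge.

(b) Every set formed during a contraction is itself contractible and strongly connected. On a cycle with at most one lossy link, some block dominates the others. Hence, if all contractible sets lie in $\mathcal F_k$, every contraction step is a $k$-merge, and they all lie in $\mathcal F_{k+1}$.

Conversely, we show by induction on $|U|$ that every $U\in\mathcal F_{|U|}$ is contractible. Let $|U|\ge2$. Before the last $(|U|-1)$-merge, the partition is rooted, and its blocks are contractible by induction. Contract them. Take a link entering the root from some block, together with a reliable path from the root to that block. These form a cycle with at most one lossy link. Merging it leaves the quotient rooted and strongly connected, so we can repeat until one block remains.

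(c) Merge admissible cycles greedily. One exists exactly when the head of some link of the quotient dominates its tail. Suppose the process stops at $\Pi\neq\{\mathcal V\}$. An admissible cycle of a refinement of $\Pi$ lies inside one block of $\Pi$, since otherwise its image in $\mathcal V/\Pi$ would contain an admissible cycle. So every contraction sequence produces only refinements of $\Pi$, and $\mathcal V$ is not contractible. ∎

**Example 1 (every rank occurs).** Let $U_1=\{v_1,v_2\}$, with a lossy link in each direction. Obtain $U_{k+1}$ from $U_k$ by adding nodes $y_k,z_k$ with

- lossy links $v_1\to y_k$ and $y_k\to z_k$;
- reliable links from $y_k$ to $v_2$, and from $z_k$ to every node of $U_k$.

All links are data links. We claim that $U_k$, which has $2k$ nodes, has rank $k$.

Clearly $U_1\in\mathcal F_1$. Suppose $U_k\in\mathcal F_k$. Lemma 1(a), with root $\{y_k\}$ and then root $\{z_k\}$, shows that $U_k\cup\{y_k\}$ and $U_{k+1}$ lie in $\mathcal F_k$. Inside $U_{k+1}$, merge the singletons of $U_k$, which $z_k$ dominates. Then add $y_k$, and then $z_k$. These are $k$-merges, so $U_{k+1}\in\mathcal F_{k+1}$.

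We next show that the only subsets of $U_k$ in $\mathcal F_{k+1}$ are singletons. This holds for $U_1$, which has no reliable link. Suppose a non-singleton subset of $U_{k+1}$ lies in $\mathcal F_{k+2}$. Its first merge creates a non-singleton $S\in\mathcal F_{k+1}$ whose nodes are all dominated by one node. Thus $S\subseteq\{y_k,v_2\}$ or $S\subseteq U_k\cup\{z_k\}$. Within these sets no link enters $y_k$ or $z_k$, respectively. As $S$ is strongly connected, $S\subseteq U_k$, contrary to the induction hypothesis.

### B. The Countdown Algorithm

The basic algorithm uses only data links. Each node keeps a *count* that differs by at most one from every other count. Each increase of the count lets the node replace its timeout by roughly the logarithm of that timeout. A short timeout may expire too early and leave other nodes with the preceding, exponentially longer one. This is rare enough that its total expected cost is bounded.

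Let $D'$ bound the diameter of the data digraph, and let $q<1$ bound the drop probabilities. Put
$$\mu=D'\left\lceil\frac{\ln(4mD')}{1-q}\right\rceil,\qquad b_a=2A_1(a),\tag{2}$$
where $m$ may be replaced by any upper bound on the number of data links.

> **Algorithm 1: Countdown**
>
> **Input:** $D'$, $\mu$ and $\varepsilon\in(0,1)$. Let $L=\lambda_1(1/\varepsilon)$ and $H_\varepsilon=\mu\lceil\log_2(1/\varepsilon)\rceil$.
>
> **Initialization:** Node $v_j$ sets its level $\ell_j=0$, and $R_{ji}=-1$ for each in-neighbor $v_i$.
>
> **Iteration:** For $t=1,2,\dots$, node $v_j$ does the following.
> 1. Broadcast $(x_j,\ell_j)$.
> 2. For each pair $(x_i,\ell_i)$ received, set $x_j=\max(x_j,x_i)$ and $R_{ji}=\ell_i$.
> 3. Set $\ell_j=1+\min_iR_{ji}$, and set the count $\kappa_j=\lfloor\ell_j/D'\rfloor$.
> 4. For each $a\in\{0,\dots,L\}$ such that $\kappa_j\ge L+2-a$ holds for the first time, set alarm $a$ to ring $\mu b_a$ steps later.
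> 5. If an alarm rings or $t=H_\varepsilon$, terminate.
>
> **Output:** $x_j$, marked *certified* if $\kappa_j\ge1$.

## IV. Convergence Analysis

**Theorem 1.** Consider a network of rank $r$ that satisfies Assumption 1.

(i) If $\mathcal V$ is contractible, there is a deterministic $0$-correct algorithm with bounded expected termination time. Otherwise no $0$-correct algorithm exists, even with infinite expected time.

(ii) If $\mathcal V$ is not contractible, then $1\le r\le n-1$ and
$$T(\varepsilon)=\Theta\big(\lambda_r(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$
The upper bound is attained by a deterministic algorithm. Its certified outputs are never wrong, and all outputs are certified with probability at least $1-\varepsilon$.

(iii) Every integer $k\ge1$ is the rank of a network with $2k$ nodes.

**Theorem 2.** Under Assumption 1, certified outputs of Algorithm 1 are never wrong, and all outputs are certified with probability at least $1-\varepsilon$. For an absolute constant $C$,
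$$\mathrm E[\tau]\le C\,\frac{D'\ln(4mD')}{1-q}\,\big(1+\log^*(1/\varepsilon)\big).$$

Example 1 proves Theorem 1(iii). The remaining proof has three parts. Part 1 proves Theorem 2. Part 2 constructs the algorithms of Theorem 1, and Part 3 proves the lower bounds.

### Part 1: The Countdown

We call the level updates in Steps 1–3 the *clock*. It can be run on any strongly connected set with at least two nodes, with the corresponding $D'$ and $\mu$. It can also be started by a single node. The other nodes then stay asleep, at level $0$ and silent, until their first reception.

**Lemma 2.**

(a) At every time, any two counts differ by at most one. Levels may be transmitted modulo $D'+2$.

(b) If states travel with the levels, a node with positive count holds the maximum.

(c) Suppose no node terminates. From any stopping time, divide time into windows of $\mu$ steps. Each window is *good* with probability at least $3/4$, independently. If some node is awake, a good window wakes all nodes. If all are awake, it increases the minimum count.

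*Proof.* Levels never decrease, and $\ell_j\le\ell_i+1$ for every link from $v_i$ to $v_j$. So levels differ by at most $D'$, and a level received by $v_j$ lies in $[\ell_j-1,\ell_j+D']$. This proves (a).

By induction, $x_j$ is at least the initial state of every node that has a path of length at most $\ell_j$ to $v_j$. This proves (b).

For (c), split a window into $D'$ equal parts, and call it good if every link succeeds in every part. By (2) and the union bound, this fails with probability at most $1/4$. Each part wakes the out-neighbors of awake nodes. If all nodes are awake, each part increases the minimum level. ∎

Let $N_p$ be the number of windows needed to see $p$ good ones. Since $\mathrm E[2^{N_1}]\le3$,
$$\mathrm E[N_p]\le 4p/3,\qquad \Pr\{N_p\ge y\}\le3^p2^{-y}.\tag{3}$$

**Lemma 3.** Start the clock at time $s$, and use the alarms of Step 4 with any $L\ge0$. Then $\mathrm E[\min(\tau,\mu b_L)]\le s+C\mu(L+1)$ for an absolute constant $C$.

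*Proof.* Consider the *ideal run*, which has the same drops but ignores all alarms. In it, let $\sigma_a$ be the first time that some count is at least $L+2-a$. Let $\theta$ be the first time that all counts are at least $L+2$. Then $\mathrm E[\theta]\le s+\frac43\mu(L+3)$.

Call $a\in\{0,\dots,L\}$ *late* if $\theta>\sigma_a+\mu b_a$. At time $\sigma_a$ all counts are at least $L+1-a\ge1$, so $a+1$ further good windows suffice to reach $\theta$. By (3), $a$ is late with probability at most $3^{a+1}2^{-b_a}$.

Let $I$ be the largest late index. If there is none, put $I=-1$ and $\sigma_{-1}=\theta$. Suppose $I<L$. Alarms of index above $I$ do not ring before $\theta$, and the others do not ring before $\sigma_I$. Hence the real and ideal runs agree up to time $\sigma_I\le\theta$. By then every node has set alarm $I+1$. Therefore
$$\min(\tau,\mu b_L)\le\theta+\mu b_{I+1},$$
and this holds trivially if $I=L$. Finally,
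$$\mathrm E[b_{I+1}]\le b_0+\sum_{a\ge0}b_{a+1}3^{a+1}2^{-b_a}=2+2\sum_{a\ge0}3^{a+1}2^{-A_1(a)}<\infty.\qquad∎$$

*Proof of Theorem 2.* Certified outputs are correct by Lemma 2(b). No alarm is set before all counts are positive. So an uncertified output requires that none of the first $\lceil\log_2(1/\varepsilon)\rceil$ windows is good, which has probability at most $\varepsilon$. Since $H_\varepsilon\le\mu b_L$, Lemma 3 gives the time bound. ∎

### Part 2: Algorithms for Every Rank

We first separate termination from the computation of the maximum.

**Definition 3.** A *$k$-switch* for a set $U$ is a family of deterministic protocols on the links inside $U$, one for each *horizon* $H\ge1$. A fixed *leader* in $U$ may start the protocol at any time $s$, unknown to the other nodes. We require that

- before the start, no node sends or terminates;
- message lengths are bounded in terms of the topology alone;
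- the time $\tau$ at which all of $U$ has terminated satisfies $\mathrm E[\min(\tau,H)]\le C(1+s+\lambda_k(H))$, with $C$ independent of $s$ and $H$.

An *$\infty$-switch* has no horizon and satisfies $\mathrm E[\tau]\le C(1+s)$.

Since drops are independent, these bounds also hold conditionally on the past when $s$ is a stopping time. The switch of a singleton terminates as soon as it is started. By Lemma 3 with $L=\lambda_1(H)$, every set in $\mathcal F_1$ has a $1$-switch.

To pass from $k$ to $k+1$, we connect "nobody terminates" to "everybody terminates at once" by changing one node's program at a time. Every intermediate assignment of programs must itself terminate quickly. We call an assignment of programs to the nodes a *profile*.

**Lemma 4.** Suppose that every set in $\mathcal F_k$ has a $k$-switch. Let $U\in\mathcal F_{k+1}$ with $|U|\ge2$. There are profiles $P_0,\dots,P_M$ on $U$, with $M\ge2$, that take a horizon $H$ as a parameter, use bounded messages, and have the following properties.

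1. Consecutive profiles differ at one node.
2. Under $P_0$, no node sends or terminates.
3. $P_1$ differs from $P_0$ only in that the leader of $U$ starts the $k$-switch of $U$ at time $0$.
4. Under $P_M$, all nodes terminate at time $0$.
5. Under each $P_i$ with $i\ge1$, we have $\mathrm E[\min(\tau,H)]\le C(1+\lambda_k(H))$.

*Proof.* Fix a sequence of $k$-merges from the singletons to $\{U\}$. Fix a $k$-switch, run with horizon $H$, for every block that occurs in the sequence.

*Programs.* In every profile, each node takes part in the switches of all blocks that contain it. It terminates when any of them tells it to. A node may also be given a *seed* $d\in\{0,1\}$, and at most one node will have one. In every step, each node broadcasts the seed, if it knows it, and all *receipts* that it knows. Node $w$ creates the receipt $(w,d)$ after the first step in which it has broadcast $d$.

The leader of each block $B$ holds a *guard* for $B$. A guard is either *off* or a pair $(W,\Delta)$ with $W\subseteq B$ and $\Delta\subseteq\{0,1\}$. In the second case, the leader starts the switch of $B$ as soon as it knows, for every $w\in W$, a receipt $(w,d)$ with $d\in\Delta$. Guards with $W=\emptyset$ fire at time $0$. We identify them and call them *on*.

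A node's program consists of its seed, if any, and its guards. In $P_0$ there is no seed and all guards are off. For a partition $\Pi$ in the merge sequence, let $P(\Pi)$ have no seed, the guards of the blocks of $\Pi$ on, and all others off. Set $P_1=P(\{U\})$ and $P_M=P(\text{singletons})$. It suffices to connect $P(\Pi^0)$ to $P(\Pi^1)$ when $\Pi^0$ arises from $\Pi^1$ by one $k$-merge, say of $S_1,\dots,S_p$ into $S$.

*The connecting profiles.* Let $B_1\in\Pi^1$ dominate $S_1,\dots,S_p$. List the blocks it dominates as $B_1,\dots,B_e$, so that each block after the first receives a reliable link from an earlier one. Let $W_i=B_1\cup\dots\cup B_i$, so that $W_0=\emptyset$ and $S\subseteq W_e$. Fix $v^*\in B_1$, and let $\Delta(B)=\{d:B\in\Pi^d\}$.

For $d\in\{0,1\}$ and $0\le i\le e$, define the profile $Q(d,i)$ as follows. Node $v^*$ has seed $d$. Each $B\in\Pi^d$ has guard $(B\cap W_i,\Delta(B))$. All other guards are off.

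The profiles $P(\Pi^d)$ and $Q(d,0)$ differ only at $v^*$. The profiles $Q(d,i)$ and $Q(d,i+1)$ differ in one guard, because $B_{i+1}$ lies in one block of $\Pi^d$. To pass from $Q(0,e)$ to $Q(1,e)$:

- install the guards $(S_h,\{1\})$ for $h=1,\dots,p$, one at a time;
- change the seed to $1$;
- turn off the guard $(S,\{0\})$.

The guards installed or removed here cannot fire under the current seed. So each of these profiles behaves exactly like $Q(0,e)$ or $Q(1,e)$.

*Property 5.* Under $Q(d,i)$, only switches of blocks $B\in\Pi^d$ are started. No node of $B$ terminates before the switch of $B$ starts, and that happens only after every node of $B\cap W_i$ has broadcast $d$.

Divide time into consecutive *periods*, each ending as soon as every link inside $U$ has succeeded during it. Periods have bounded expected length. Suppose that, at the beginning of a period, some node of $W_i$ does not know $d$. Let $B_h$ be the first block with such a node. No node of $B_h$ terminates while this remains so. There are two cases.

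- Some node of $B_h$ knows $d$. Since $B_h$ is strongly connected, another of its nodes learns $d$ during the period.
- No node of $B_h$ knows $d$. Then $h>1$, and a node of an earlier block knows $d$ and has a reliable link into $B_h$. That node cannot terminate before broadcasting $d$, so $d$ enters $B_h$ in the next step.

After $|U|+1$ periods, all receipts from $W_i$ therefore exist. Each $B\in\Pi^d$ is strongly connected and stays active until its switch starts. So its guard fires within $|U|$ further periods.

Thus every block of $\Pi^d$ starts its switch in bounded expected time. Summing the bounds of Definition 3 over these blocks proves Property 5 for $Q(d,i)$. Under $P(\Pi)$ the switches start at time $0$, and the same sum applies. ∎

**Lemma 5.** Every set in $\mathcal F_k$ has a $k$-switch. Every contractible set has an $\infty$-switch.

*Proof.* Assume the first claim for $k$, and let $U\in\mathcal F_{k+1}$ with $|U|\ge2$. Given $H$, put $L=\lambda_{k+1}(H)$ and $t_j=A_{k+1}(j)$. Then
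$$t_0=1,\qquad t_L\ge H,\qquad\lambda_k(t_{j+1})=t_j.\tag{4}$$

*Construction.* For $0\le j\le L$, *stage $j$* lasts from time $t_j$ to time $t_{j+1}$. Each node stores a program for each stage, initially its program in $P_0$. During stage $j$ it runs the stored program afresh, with horizon $t_{j+1}$.

When the switch is started at time $s$, the leader of $U$ starts a clock on $U$. The clock reprograms the stages, from the last to the first. For $1\le i\le M$, update $(j,i)$ belongs to the node at which $P_{i-1}$ and $P_i$ differ. It is *due* when that node's count first becomes at least $(L-j)M+i$. The node then acts as follows.

- If the time is at most $t_j$, it replaces its program for stage $j$ by its program in $P_i$.
- If $i=1$ and the time lies strictly between $t_j$ and $t_{j+1}$, it starts the $k$-switch of $U$ in the current stage. (This node is the leader of $U$.)
- Otherwise it discards the update.

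Nothing is sent before time $s$. At any time only the clock and one stage are running, so messages are bounded.

*Analysis.* Let $u_{j,i}$ be the due times in the ideal run, in which no node terminates. By Lemma 2(a), they are nondecreasing in $(L-j)M+i$. The last one, $\theta=u_{0,M}$, satisfies $\mathrm E[\theta]\le s+C(L+1)$ by (3).

Let $J$ be the largest $j$ with $u_{j,M}>t_j$. It exists because levels never exceed the time, so that $\theta\ge M>t_0$. If $J=L$, then $\min(\tau,H)\le t_L<\theta$.

Suppose $J<L$, and put $\beta=\max(t_J,u_{J,1})\le\theta$. All updates of stages before $J$ are due after $t_J$, so those stages run $P_0$. Hence no node terminates before time $\min(\beta,t_{J+1})$, and the real and ideal runs agree up to that time. Since $u_{J+1,M}\le\min(u_{J,1},t_{J+1})$, stage $J+1$ is programmed with $P_M$. Therefore $\tau\le t_{J+1}$.

If $\beta\ge t_{J+1}$, this gives $\tau\le\theta$. Otherwise one of two cases holds.

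- $\beta=t_J$. Then stage $J$ runs some $P_i$ with $1\le i<M$.
- $t_J<\beta<t_{J+1}$. Then stage $J$ runs $P_0$, and the $k$-switch of $U$ is started at time $\beta$.

For $t_j\le t<t_{j+1}$, the event $\{J=j,\beta=t\}$ is determined by the drops up to time $t$. Indeed, it equals $\{u_{j,1}\le t_j<u_{j,M}\}$ if $t=t_j$, and $\{u_{j,1}=t\}$ otherwise. Condition on those drops. By Lemma 4 or Definition 3, together with $\tau\le t_{J+1}$ and (4), the conditional expectation of $\tau$ is at most
$$t_J+C\big(1+(\beta-t_J)+\lambda_k(t_{J+1})\big)\le C'\beta .$$
Combining the cases gives
$$\mathrm E[\min(\tau,H)]\le C'\,\mathrm E[\theta]=O\big(1+s+\lambda_{k+1}(H)\big).$$
This completes the induction.

For contractible $U$, use induction on $|U|$. The last cycle merged consists of contractible blocks $B_1,\dots,B_e$, which we order so that each has a reliable link to the next. Give each $B_h$ an $\infty$-switch with guard $(B_h,\{1\})$. Choose the leader of $U$ in $B_1$, and let it start by taking the seed $1$. By the argument for Property 5, all these switches start within bounded expected time after $s$. Hence $\mathrm E[\tau]\le C(1+s)$. ∎

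*Proof of the upper bounds in Theorem 1.* Run Steps 1–3 of Algorithm 1 on the data links. In parallel, run an $r$-switch for $\mathcal V$ on all links. Its leader starts it when its count on the data links reaches $2$. This takes bounded expected time, and by then every node holds the certified maximum. If $r=\infty$, the resulting algorithm is $0$-correct and has bounded expected time.

If $r<\infty$, use horizon $H_\varepsilon$, and terminate all remaining nodes at time $H_\varepsilon$. Correctness follows as in Theorem 2. By (1), the expected time is $O(1+\lambda_r(H_\varepsilon))=O(\lambda_r(1/\varepsilon))$.

It remains to respect the one-bit links. Encode all messages of the switch in exactly $K$ bits, where $K$ depends only on the topology. Simulate each step by $K$ steps, and accept a message only if all its parts arrive. This gives the same model with drop probabilities $1-(1-q_e)^K$ and the same reliable links. Running the algorithm designed for those probabilities costs a constant factor. ∎

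### Part 3: Lower Bounds

Here all links may carry unlimited messages. Fix a deterministic algorithm and initial states with $\mathrm E[\tau]\le T$, where $T\ge1$ is an integer.

A *pattern* of length $t$ specifies the successes and drops of all lossy links in steps $1,\dots,t$. It determines the run up to time $t$. Its probability is at least $\rho^t$, where
$$\rho=\prod_{e\text{ lossy}}\min(q_e,1-q_e).$$
We use the following terms for a set $X\subseteq\mathcal V$ and a partition $\Pi$ of $X$.

- A pattern *ends* $X$ if all nodes of $X$ have terminated by its end.
- A pattern *isolates* $X$ if it ends the set of nodes outside $X$ that have a link into $X$. From then on, only links inside $X$ affect $X$.
- An extension of a pattern is *$\Pi$-silent* if, in the added steps, a lossy link succeeds only when both its ends lie in one block of $\Pi$.
- $\Pi$ is *$k$-free* if its blocks lie in $\mathcal F_k$ and no union of two or more blocks does.
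- $\Pi$ is *$k$-closed* if its blocks lie in $\mathcal F_k$ and it admits no $k$-merge.

Given a pattern of length $t$, the conditional expectation of $\tau$ is at most $T\rho^{-t}$. Hence there is a constant $c_0$ with the following property.

> (∗) Every pattern of length $t\ge T$ has an extension of length at most $t\rho^{-t}\le A_0^{(c_0)}(t)$ that ends $\mathcal V$.

**Lemma 6.** For every $k\ge1$ there is a constant $c$, independent of the algorithm and of $T$, such that the following holds. Let a pattern $\omega$ of length $t$ isolate $X$, and let $\Pi$ be a partition of $X$.

$(a_k)$ If $\Pi$ is $k$-free and $t\ge T$, then $\omega$ has a $\Pi$-silent extension of length at most $A_{k-1}^{(c)}(t)$ that ends $X$.

$(b_k)$ If $\Pi$ is $k$-closed and $\omega$ has an extension of length $h\ge T$ that ends $X$, then $\omega$ has a $\Pi$-silent extension of length at most $A_k(ch)$ that ends $X$.

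*Proof.* We prove the statements in the order $(a_1),(b_1),(a_2),(b_2),\dots$.

*Proof of $(b_k)$ from $(a_k)$.* In the given extension, make all lossy links that are not inside $X$ drop after time $t$. This does not affect $X$. Call a success of a lossy link after time $t$ a *crossing* if the link joins different blocks. There are at most $mh$ crossings, and we remove them one at a time.

Suppose the current extension has length $h'$ and ends $X$. Choose a latest crossing, say into block $B$, and turn it into a drop. Let $Y$ be the union of the blocks dominated by $B$. No reliable link leads from $Y$ to $X\setminus Y$, and there is no crossing in any later step. By induction on time, the nodes of $X\setminus Y$ therefore receive exactly what they received before. They still terminate by time $h'$, so the modified pattern isolates $Y$.

The restriction of $\Pi$ to $Y$ is $k$-free. Otherwise two or more blocks dominated by $B$ would have their union in $\mathcal F_k$, which would give a $k$-merge. By $(a_k)$, with constant $c'$, we can extend the pattern so that it ends $Y$, and hence $X$. This adds no crossing, and the new length is at most $A_{k-1}^{(c')}(h')$.

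Since $h\le A_{k-1}^{(h)}(1)$, the length after all removals is at most
$$A_{k-1}^{(c'mh)}(h)\le A_k\big((c'm+1)h\big).$$

*Proof of $(a_k)$, using $(b_{k-1})$ if $k\ge2$.* We use induction on the number of blocks. For one block, apply (∗) and make all lossy links not inside $X$ drop in the added steps.

Suppose $X$ is not strongly connected. Let $X_1$ be a strongly connected component of $X$ that receives no link from $X\setminus X_1$. It is a union of blocks, and $\omega$ isolates it. Apply the induction hypothesis to $X_1$. The resulting pattern isolates $X\setminus X_1$, to which we apply the hypothesis again.

In the remaining case, $X$ is strongly connected and has at least two blocks. Then $X\notin\mathcal F_k$, so $k\ge2$. Since its blocks lie in $\mathcal F_k$, the partition $\Pi$ can be reached from the singletons by $(k-1)$-merges. Continue merging until a $(k-1)$-closed partition $\Pi^*$ is reached.

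We have $\Pi^*\ne\{X\}$, because $X\notin\mathcal F_k$. Moreover, $\Pi^*$ is not rooted. If it were, Lemma 1(a) would give $X\in\mathcal F_{k-1}$, and all its blocks could be merged.

By (∗) and $(b_{k-1})$, there is a $\Pi^*$-silent extension that ends $X$, of length at most $A_{k-1}(c'A_0^{(c_0)}(t))$ for a constant $c'$. Now treat each block $B$ of $\Pi^*$ in turn.

1. Consider the lossy links inside $B$ that join different blocks of $\Pi$. Turn all their successes after time $t$ into drops.
2. Let $Y$ be the union of the blocks of $\Pi^*$ dominated by $B$. As before, $X\setminus Y$ is unaffected, so the modified pattern isolates $Y$.
3. Since $\Pi^*$ is not rooted, $Y\ne X$. The restriction of $\Pi$ to $Y$ is thus $k$-free and has fewer blocks. Use the induction hypothesis to end $Y$ by appending $\Pi$-silent steps.

The final extension is $\Pi$-silent and ends $X$. In every case, its length is bounded by a constant number of applications of $A_{k-1}$ to $t$. There are finitely many pairs $(X,\Pi)$, so one constant serves for all. ∎

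*Proof of the lower bounds in Theorem 1.* Let $r<\infty$. Starting from the singletons of $\mathcal V$, perform $r$-merges until an $r$-closed partition $\Pi$ is reached. Since $\mathcal V\in\mathcal F_r\setminus\mathcal F_{r+1}$, this partition is not rooted. Choose nodes $v,w$ such that the block of $v$ does not dominate the block of $w$. Let $x^0$ be the all-zero input, and let $x^1$ differ from it only in that $v$ has state $1$.

Consider an $\varepsilon$-correct algorithm with expected time at most $T_0$, and put $T=\lceil3T_0\rceil+1$. By Markov's inequality, we can fix its coins so that $\mathrm E[\tau]\le T$ on $x^0$, and so that the failure probabilities on $x^0$ and $x^1$ sum to at most $6\varepsilon$.

On input $x^0$, some pattern of length $T$ ends $\mathcal V$. Apply $(b_r)$ to the empty pattern. We obtain a $\Pi$-silent pattern of length at most $A_r(cT)$ that ends $\mathcal V$.

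Under this pattern, the state of $v$ influences only blocks dominated by the block of $v$. So $w$ terminates with the same output on $x^0$ and on $x^1$, and this output is wrong for at least one of them. Hence
$$6\varepsilon\ge\rho^{A_r(cT)}.$$
By (1), $1/\varepsilon\le A_r(cT+c')$ for a constant $c'$. Therefore $\lambda_r(1/\varepsilon)\le cT+c'$, which proves (ii).

For a $0$-correct algorithm, fix coins for which both failure probabilities vanish. Termination is then almost sure, so every pattern has a finite extension that ends $\mathcal V$. With this fact in place of (∗), the proof of Lemma 6 applies with all length bounds omitted. It yields a finite pattern on which the algorithm fails. That pattern has positive probability, which is a contradiction. This proves (i). ∎

### Simultaneous Termination

For comparison, we record what happens if correctness also requires all nodes to terminate at the same time, as in [1]. The argument is the classical one [5], [6], and the condition is in the spirit of [13].

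**Proposition 1.** Under Assumption 1, if some node reaches all others by reliable paths, simultaneous termination is possible with zero error and bounded expected time. Otherwise its optimal expected time is $\Theta(\log(1/\varepsilon))$.

*Proof.* Run Steps 1–3 of Algorithm 1. In the first case, the root waits until its count reaches $2$ and then sends a signal down a reliable spanning tree. A node at depth $d$ terminates $n-d$ steps after obtaining the signal. In the second case, terminating all nodes at time $H_\varepsilon$ gives the upper bound.

For the lower bound, choose $v,w$ with no reliable path from $v$ to $w$, and fix $x^0,x^1,T$ and the coins as above. Suppose $6\varepsilon<\rho^T$. Then no pattern of length $T$ can force a failure on either input. Take such a pattern that ends $\mathcal V$ on $x^0$, necessarily at a common time.

Turn a latest lossy success into a drop. Some node is not reachable by reliable paths from its receiver, and this node terminates at the same time as before. Hence all nodes do. Repeating this, we reach the pattern with no lossy success. There $w$ terminates with the same output on both inputs, a contradiction. So $6\varepsilon\ge\rho^T$. ∎

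## V. Application: Sensor Networks with Unreliable Acknowledgments

Consider the setting of [1], a strongly connected digraph of lossy data links. We now let each link have an error-free feedback channel, a lossy one, or none. Let $\mathcal G_{\rm ack}$ be the undirected graph on $\mathcal V$ formed by the links whose feedback is error-free.

**Corollary 1.** If $\mathcal G_{\rm ack}$ is connected, max-consensus can terminate with zero error in bounded expected time. Otherwise zero error is impossible, and $T(\varepsilon)=\Theta(\log^*(1/\varepsilon))$.

*Proof.* A data link and its error-free feedback channel form a cycle with one lossy link. If $\mathcal G_{\rm ack}$ is connected, contracting these cycles along a spanning tree shows that $\mathcal V$ is contractible. Otherwise, by induction, $1$-merges keep every block inside one component of $\mathcal G_{\rm ack}$, so $r=1$. Now apply Theorem 1. ∎

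### Comparison with Existing Literature

DMaC [1] uses an error-free feedback channel on every link and terminates simultaneously. If the network is known and simultaneity is not required, Corollary 1 shows that the minimum number of such channels is exactly $n-1$. With fewer, the impossibility found in [7] persists, but its cost in expected time is only an iterated logarithm. The table gives the optimal expected time for all networks satisfying Assumption 1.

| Network | Termination | Simultaneous termination |
|---|---|---|
| Some node reaches all others reliably | $O(1)$, zero error | $O(1)$, zero error |
| Any other contractible network | $O(1)$, zero error | $\Theta(\log(1/\varepsilon))$ |
| Finite rank $r$ | $\Theta(\lambda_r(1/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ |

**Remark 1.** These bounds concern expected time, and rare runs of our finite-rank algorithms last $\Theta(\log(1/\varepsilon))$ steps. Also, $\log^*(1/\varepsilon)\le5$ for all $\varepsilon\ge2^{-65536}$, and we have not optimized the constants for higher ranks. For deployment, the relevant results are Algorithm 1 and the contractibility test.

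## VI. Conclusions

We classified synchronous, strongly connected networks with reliable and independently lossy links by the expected time needed to terminate max-consensus. Error-free termination is possible exactly on contractible networks. On all others, the optimal time is an inverse Ackermann function of $1/\varepsilon$ whose level is the rank.

Three questions remain open. We do not know the complexity of computing a finite rank. We have not determined how the optimal constants grow with the network. Finally, our algorithms for ranks above one use the topology, and it is unclear how much of this knowledge they need.
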